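# Randomised Itoh–Abe methods escape spurious stationary points and generically find local minimisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomised Itoh–Abe methods are derivative-free descent schemes whose accumulation points are known to be Clarke stationary. Without Clarke regularity, such points may admit directions of linear decrease, and they can trap stochastic subgradient methods. We show that they cannot trap the Itoh–Abe method unless they are also Mordukhovich stationary. We consider coercive, locally Lipschitz, subanalytic objectives on $\mathbb R^n$, $n\ge2$, and let each step take the first root of the Itoh–Abe equation along a descending ray. For independent directions with a common law of full support, and time steps in a compact subset of $(0,\infty)$, almost surely every accumulation point is Mordukhovich stationary. In particular, the method finds the minimiser of Nesterov's piecewise linear Chebyshev–Rosenbrock function from every starting point. If the directions are uniform and each time step is chosen before its direction, then for almost every linear perturbation that is still coercive, the iterates converge almost surely to a strict local minimiser from every starting point that is not Mordukhovich stationary. Neither weak convexity nor Clarke regularity is assumed. The proofs treat the iteration as a slowly dissipating billiard in a sublevel set.

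## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^n}V(x),\qquad n\ge2,$$
for a coercive, locally Lipschitz function $V$ that is accessed through its values. We assume that $V$ is subanalytic. This covers semialgebraic functions, and all functions built from real analytic ones by finitely many sums, products, compositions, maxima and minima.

Riis, Ehrhardt, Quispel and Schönlieb [1] introduced randomised Itoh–Abe methods for locally Lipschitz objectives, and proved that their accumulation points are almost surely Clarke stationary. We ask whether these methods actually minimise.

### 1.1 The Itoh–Abe method with local steps

An Itoh–Abe step from $x$, with direction $d\in S^{n-1}$ and time step $\tau$, solves the scalar equation $V(x+sd)-V(x)=-s^2/\tau$. For nonconvex $V$ there can be several nonzero roots, and [1] leaves the choice open. We take the first root along a descending ray. Define
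$$\rho_\tau(x,d)=\sup\{r\ge0:\ V(x+sd)<V(x)-s^2/\tau\ \text{ for all } s\in(0,r)\},$$
and set
$$x^{k+1}=\begin{cases}x^k+\rho_{\tau_k}(x^k,d^k)\,d^k&\text{if }\rho_{\tau_k}(x^k,d^k)>0,\\ x^k-\rho_{\tau_k}(x^k,-d^k)\,d^k&\text{otherwise.}\end{cases}\tag{1.1}$$
The steps are local in the sense that the whole segment $[x^k,x^{k+1}]$ lies in $\{V\le V(x^k)\}$. They satisfy the dissipation law
$$V(x^{k+1})-V(x^k)=-\|x^{k+1}-x^k\|^2/\tau_k.\tag{1.2}$$

Throughout, $0<\tau_{\min}\le\tau_k\le\tau_{\max}<\infty$. We write $\mathcal F_k$ for the history before $d^k$ is drawn. The direction $d^k$ is independent of $\mathcal F_k$ and has a fixed law $\Xi$. Unless stated otherwise, $\tau_k$ may depend on both $\mathcal F_k$ and $d^k$.

### 1.2 Spurious stationary points

Nesterov's piecewise linear Chebyshev–Rosenbrock function
$$V(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big|\tag{1.3}$$
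has $2^{n-1}$ Clarke stationary points. Only the global minimiser $(1,\dots,1)$ is Mordukhovich stationary [2]. In one of the planar experiments of [1], a mesh adaptive direct search stops at the spurious point $(0,-1)$, whereas the randomised Itoh–Abe method reaches the minimiser. The existing theory does not distinguish between these outcomes.

Waiting for one lucky direction does not explain the escape. There are points arbitrarily close to $(0,-1)$ from which no single local step gets below $V(0,-1)$. For a general objective, the iterates may have to pass through bent channels on several length scales.

### 1.3 Related literature

Clarke stationarity is the usual guarantee for derivative-free methods on Lipschitz functions [1, 3, 4]. Stronger conclusions follow if one keeps sampling trial points at distances that do not shrink. This is the mechanism of global random search [5] and of the exploration step of Greenstein and Hallak [6], which enforces directional stationarity. Such trials jump over obstacles, which (1.1) cannot do.

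For stochastic subgradient methods, Pemantle's avoidance theorem [7] was extended by Bianchi, Hachem and Schechtman [8] and by Davis, Drusvyatskiy and Jiang [9]. They prove generic convergence to local minimisers for definable functions that are weakly convex and Clarke regular, respectively. Li [10] and Li and Hu [11] showed that this fails without regularity when the noise is bounded. For Gaussian noise, [11] excludes convergence to any prescribed point that is not Mordukhovich stationary, and leaves saddle avoidance in that generality open.

Several ingredients below have precedents. Definable limits of difference quotients are used in [11], and the first half of Lemma 3.2 is a variant of Schechtman's theorem on limits of gradients [12]. Lemma 4.1 follows the genericity arguments of [8, 9, 13]. Irreducibility of stochastic billiards in bounded Lipschitz domains with almost everywhere $C^1$ boundary was proved in [14]. Our billiard tables are unbounded and may be singular, so we give a separate argument.

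### 1.4 Contributions

We prove two theorems for the scheme (1.1) under the standing assumptions above.

* If $\Xi$ has full support, then almost surely **all accumulation points are Mordukhovich stationary** (Theorem 3.6). The time spent in a compact set without such points has an exponential tail.
* If $\Xi$ is uniform and $\tau_k$ is chosen before $d^k$, then for almost every linear perturbation that is coercive, the iterates almost surely **converge to a strict local minimiser** (Theorem 4.4). The only excluded starting points are the Mordukhovich stationary ones, which form a discrete set.

Thus the generic guarantee that fails for subgradient methods with bounded noise holds for a monotone method that uses no gradients, no added noise and no exploration steps.

Section 2 gives background. Sections 3 and 4 prove the two theorems. Section 5 treats (1.3) and constrained problems, and shows that randomness and genericity are needed. Section 6 concludes.

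## 2 Nonconvex optimisation and subanalytic geometry

### 2.1 Subdifferentials

The Fréchet subdifferential $\partial_FV(x)$ consists of all $g$ with $V(z)\ge V(x)+\langle g,z-x\rangle+o(\|z-x\|)$. The limiting subdifferential $\partial_LV$ is obtained by closing the graph of $\partial_FV$. The Clarke subdifferential is $\partial V(x)=\operatorname{co}\partial_LV(x)$. It is also the convex hull of the limits of gradients taken outside any prescribed null set [15]. A point is *Mordukhovich stationary*, or *M-stationary*, if $0\in\partial_LV(x)$.

**Lemma 2.1.** *If $0\notin\partial_LV(x^*)$, there is $c>0$ such that, for all $x$ near $x^*$ and all $s$ below a fixed positive bound,*
$$\min_{\|z-x\|\le s}V(z)\le V(x)-cs.\tag{2.1}$$

*Proof.* Near $x^*$, all Fréchet subgradients have norm at least some $c>0$. Hence $V+c(\|\cdot-x\|^2+\varepsilon^2)^{1/2}$ attains its minimum over $\bar B_s(x)$ on the boundary. Compare with its value at $x$ and let $\varepsilon\to0$. ∎

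### 2.2 Definable sets and their limits

*Definable* means globally subanalytic. We use the standard consequences of o-minimality [16]: cell decomposition, dimension theory, definable choice, and uniform bounds on the number of monotonicity intervals in a definable family. Recall that $\dim(\bar A\setminus A)<\dim A$ for nonempty definable $A$.

Let $B$ be a closed ball whose interior contains $\{V\le V(x^0)\}$. Replacing $V$ by $V\circ\operatorname{proj}_B+\operatorname{dist}(\cdot,B)$ does not change the iterates. When analysing them, we therefore assume that $V$ is definable and globally Lipschitz.

To avoid repeated extraction of subsequences, fix a nonprincipal ultrafilter on $\mathbb N$. Limits in the index $j$, and the phrase "for almost all $j$", refer to this ultrafilter. For sets, put $\lim A_j=\{u:\lim\operatorname{dist}(u,A_j)=0\}$. A sequence of sets or maps is *tame* if its members belong to one definable family. We need two published results.

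**Proposition 2.2.**

1. *[17, 18] The limit of a tame sequence of sets of dimension at most $m$ is definable and has dimension at most $m$.*
2. *[19] Let $\varphi(p,a)>0$ be definable, with $a\in\mathbb R$. Its domain splits into finitely many definable pieces, on each of which $\varphi$ is within a constant factor of $A(p)|a-\theta(p)|^\gamma$, for some definable $A,\theta$ and $\gamma\in\mathbb Q$.*

Part 1 is usually stated for Hausdorff limits of compact sets. The form above follows by mapping the ambient space semialgebraically onto an open ball and taking closures.

**Lemma 2.3.** *Let $(A_j)$ be tame, let $Q\subset\mathbb R^m$ be a closed cube, and let $\varphi:Q\to\lim A_j$ be continuous and definable. On some subcube, $\varphi$ is the uniform limit of a tame sequence of $C^1$ maps $\varphi_j$ with values in $A_j$.*

*Proof.* The numbers $\varepsilon_j=1/j+\max_Q\operatorname{dist}(\varphi,A_j)$ tend to zero. Definable choice gives a tame sequence $\varphi_j:Q\to A_j$ with $\|\varphi_j-\varphi\|\le\varepsilon_j$. The sets where $\varphi_j$ is not $C^1$ have dimension less than $m$, and so does their limit. Take a closed subcube disjoint from that limit. ∎

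## 3 Mordukhovich stationarity

In Sections 3.1–3.3 we fix $x^*$ with $0\notin\partial_LV(x^*)$ and a sequence $x_j\to x^*$. The aim is to show that a bounded number of well-chosen directions produces a step of fixed length from any point near $x^*$.

### 3.1 Scales and walls

A *scale* is a positive sequence $r=(r_j)$ with limit zero. Write $r\asymp r'$ if $0<\lim r_j/r_j'<\infty$. The classes of scales under $\asymp$ are totally ordered. The *blow-up* at scale $r$ is
$$h=\lim h_j,\qquad h_j(u)=\frac{V(x_j+r_ju)-V(x_j)}{r_j}.$$
The convergence is locally uniform, and $h$ is Lipschitz and definable.

Both $h$ and its homogeneous limit $h^\infty(u)=\lim_{t\to\infty}h(tu)/t$ satisfy (2.1) at every point and for every $s$. In particular, their zero sets have dimension less than $n$. Call $r$ *critical* if $h$ is not positively homogeneous.

**Lemma 3.1.** *There are finitely many critical scales up to $\asymp$, and finitely many homogeneous blow-ups.*

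*Proof.* Consider the definable function
$$D(x,s)=\frac1s\max_{\|u\|\le1,\ 0\le\lambda\le1}\big|V(x+\lambda su)-V(x)-\lambda\big(V(x+su)-V(x)\big)\big|.$$
If $r$ is critical, then $\lim_jD(x_j,tr_j)$ is positive for some $t$. It tends to zero as $t\to0$ and as $t\to\infty$, because $h$ has homogeneous limits at zero and infinity. Thus, for some $\varepsilon>0$ and almost all $j$, the function $D(x_j,\cdot)$ is not monotone on $[\varepsilon r_j,r_j/\varepsilon]$. Inequivalent scales give disjoint intervals, so uniform monotonicity bounds their number.

It remains to show that noncritical scales $r\le r'$, with no critical scale between them, have the same blow-up. Suppose their blow-ups differ at a point $d$. For $a$ strictly between the two values, let $\varphi_j(a)$ be the least $s\in[r_j,r_j']$ with $V(x_j+sd)-V(x_j)=as$.

Apply Proposition 2.2(2) with parameters $p_j=(x_j,r_j,r_j')$. One piece contains $(p_j,a)$, for almost all $j$, for infinitely many values of $a$. Choose two such values $a\ne a'$, both different from $\lim\theta(p_j)$. Then $\lambda=\lim\varphi_j(a')/\varphi_j(a)$ is finite and positive. The blow-up at scale $(\varphi_j(a))$ satisfies $h(d)=a$ and $h(\lambda d)=\lambda a'$. This scale is critical, a contradiction. ∎

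Now fix a scale $r$. Finitely many steps of length $O(r_j)$ lower $h_j$ by only $O(r_j)$, so in the limit they end on $\{h=0\}$. However, some parts of this set may be too low, before the limit is taken, to stop a step. To identify the parts that can stop one, let
$$A=\lim\{(u,E):E\ge0,\ h_j(u)\ge-Er_j\}.$$
Let $O$ be the projection of $A$ to $\mathbb R^n$, and put
$$U=\mathbb R^n\setminus\bar O,\qquad\Gamma=\partial U.$$
These sets are definable, and $\overline{\{h>0\}}\subset O\subset\{h\ge0\}$. By (2.1), every zero of $h$ is a limit of points where $h<0$. Therefore
$$\{h<0\}\subset U\subset\{h\le0\},\qquad\Gamma=\bar O\cap\{h=0\}.\tag{3.1}$$

Let $\Gamma_{\rm reg}$ be the set of points near which $\Gamma$ is a $C^1$ hypersurface. The rest of $\Gamma$ has dimension at most $n-2$. Call $u\in\Gamma_{\rm reg}$ *good* if it has the following two properties.

* **(W1)** For each $\eta>0$ there is a ball about $u$ in which, for almost all $j$, $h_j$ is $\eta$-Lipschitz along lines parallel to $T_u\Gamma$.
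* **(W2)** There is $E(u)<\infty$ such that any sequence of lines converging to a line through $u$ transversal to $\Gamma$ carries points $u_j\to u$ with $h_j(u_j)\ge-E(u)r_j$.

**Lemma 3.2.** *The good points contain a dense open subset of $\Gamma_{\rm reg}$.*

*Proof.* Let $\mathcal G$ be the limit of the graphs of $\nabla h_j$. By compactness, (W1) holds at $u$ if every $g$ with $(u,g)\in\mathcal G$ is normal to $\Gamma$. The set where this condition fails is definable.

Suppose that set has interior in $\Gamma_{\rm reg}$. Definable choice gives a definable $C^1$ arc $(\gamma,g)$ in $\mathcal G$, with $\gamma$ in $\Gamma$ and $\langle g,\gamma'\rangle>0$. By Lemma 2.3, on some interval $[a,b]$ it is the uniform limit of a tame sequence of $C^1$ arcs $(\gamma_j,\nabla h_j\circ\gamma_j)$. Their lengths are bounded, by uniform monotonicity. Hence
$$0=h(\gamma(b))-h(\gamma(a))=\lim\int_a^b\langle\nabla h_j(\gamma_j),\gamma_j'\rangle=\lim\int_a^b\langle g,\gamma_j'\rangle=\int_a^b\langle g,\gamma'\rangle>0,$$
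where the last equality follows by integration by parts. So (W1) holds on a dense open set.

For (W2), note that $O\cap\Gamma$ is dense in $\Gamma$. Indeed, a point of $\Gamma$ either belongs to $\overline{\{h>0\}}\subset O$, or is a limit of points of $O\cap\{h=0\}$. Every nonempty open subset of $\Gamma_{\rm reg}$ therefore contains a patch, parametrised by a definable $C^1$ chart $\varphi$, on which $(\varphi,E)$ takes values in $A$ for some continuous definable $E$.

On a subcube, Lemma 2.3 gives continuous maps $\varphi_j\to\varphi$ with $h_j\circ\varphi_j\ge-E_0r_j$, for a constant $E_0$. Let $a_0$ be interior to the subcube, let $p_j\to\varphi(a_0)$, and let $d_j$ tend to a transversal direction. The maps $(a,s)\mapsto\varphi_j(a)-p_j-sd_j$ converge locally uniformly to a map with a nondegenerate zero at $(a_0,0)$. By Brouwer degree, they have zeros tending to $(a_0,0)$. This is (W2) at $\varphi(a_0)$. ∎

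Apply Sard's theorem to the radial projection of $\Gamma_{\rm reg}$ from any point $u_0$. Where this projection is a local diffeomorphism, it sends nowhere dense sets to meagre sets. We obtain:

> **(G)** For a comeagre set of directions $d$, the line $u_0+\mathbb Rd$ meets $\Gamma\setminus\{u_0\}$ only at good points, and transversally. By definability, there are finitely many such intersections.

### 3.2 The limiting billiard

A *position* is a pair $(u,\nu)$, where $u\in\Gamma_{\rm reg}$ and $\nu$ is a unit normal with $u+s\nu\in U$ for small $s>0$.

Two positions $(u,\nu)$ and $(u',\nu')$ are *linked* if the open segment $(u,u')$ lies in $U$, $\langle u'-u,\nu\rangle>0$ and $\langle u-u',\nu'\rangle>0$.

An *exit* from $(u,\nu)$ is a direction $d$ such that $\langle d,\nu\rangle>0$, $h^\infty(d)<0$, and $u+sd\in U$ for all $s>0$.

Links and exits persist under small perturbations of the positions and directions. This follows from transversality near the endpoints, compactness in between, and $h^\infty(d)<0$ near infinity.

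**Lemma 3.3.** *Every position is joined by a finite chain of links to a position with an exit.*

*Proof.* Let $U_0$ be the component of $U$ faced by the given position.

*Choice of a vertical direction.* The set $U_0$ contains a component $U_1$ of $\{h<0\}$. Fix $u_1\in U_1$ and minimise $h+\frac c2\|\cdot-u_1\|$ over $\bar U_1\cap\bar B_R(u_1)$. A minimiser has $h<0$, so it lies in $U_1$. By (2.1) it lies on the sphere, and there $h\le-cR/2$. Letting $R\to\infty$, we find that $U_0$ contains the far part of an open cone on which $h^\infty<0$.

Choose a unit vector $e$ in this cone such that $h^\infty(-e)\ne0$, and such that $e$ is tangent to $\Gamma_{\rm reg}$ only on a set of dimension at most $n-2$. The second condition is generic, since the unit tangent bundle of $\Gamma_{\rm reg}$ has dimension $2n-3$. Call $e$ vertical, and let $\pi$ be the projection onto $e^\perp$.

*Rooms.* By cell decomposition, there is a closed definable $K\subset e^\perp$ of dimension at most $n-2$ such that, over each component of $e^\perp\setminus K$, the set $\Gamma$ is a finite union of disjoint $C^1$ graphs. These graphs cut the cylinder into bands. A *room* is a band contained in $U_0$. Call it *closed* if it has both a floor and a ceiling, and *open* otherwise. The choice of $e$ ensures that an open room exists.

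The part of $\Gamma$ over $K$ has dimension at most $n-2$. A generic inward ray from the given position therefore either gives a link to the floor or ceiling of a room, or never meets $\Gamma$. In the second case it is an exit, by (3.1) and because generically $h^\infty\ne0$.

It suffices to show that every room is *solved*, meaning that the lemma holds for all positions facing it from its floor or ceiling. Open rooms are solved by vertical rays. In a closed room, each position is linked to the one vertically opposite. Links persist under perturbation, and the floor and ceiling are connected. Hence all positions of a closed room are joined to each other.

*Adjacent rooms.* Outside a closed definable set $K'$ of dimension at most $n-3$, the set $K$ is a $C^1$ hypersurface in $e^\perp$. If $w\in U_0$ and $\pi(w)\in K\setminus K'$, then $\pi^{-1}(K)$ splits a small ball about $w$ into two parts. These lie in rooms $R_1$ and $R_2$, which we call adjacent. The set $U_0\setminus\pi^{-1}(K')$ is connected, since the removed set has codimension at least two. Thus any two rooms are joined through adjacent ones.

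Suppose $R_1$ is closed and $R_2$ is solved. Let $m\in e^\perp$ be normal to $K$ at $\pi(w)$ and point towards $R_2$. Fix a small $\delta>0$ and consider the line $s\mapsto w+s(m+\lambda e)$, with $|\lambda|$ large. For $-\delta\le s<0$ it stays over the base of $R_1$. It lies in $R_1$ for $s$ near zero, and outside $\bar R_1$ at $s=-\delta$. So it first meets $\Gamma$, on that side, at the floor or ceiling of $R_1$.

If $R_2$ is closed, the same holds on the other side. If $R_2$ is open, choose the sign of $\lambda$ so that $\lambda e$ points to an unbounded end of $R_2$. Then the line lies in $R_2$ for $0<s\le\delta$. For large $|\lambda|$ it lies in $\{h<0\}$ for $s\ge\delta$, since $h^\infty(\lambda e)<0$.

A small rotation about $w$ makes the intersections transversal. We obtain a link from $R_1$ to $R_2$, or an exit from $R_1$. Hence $R_1$ is solved, and so is every room. ∎

### 3.3 Escape in a bounded number of steps

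Define sets $\mathcal W(N,\delta)$ recursively, starting with $\mathcal W(0,\delta)=\varnothing$. A point $x$ belongs to $\mathcal W(N+1,\delta)$ if there is $d_0\in S^{n-1}$ such that, for all $d\in S^{n-1}\cap B_\delta(d_0)$ and all $\tau\in[\tau_{\min},\tau_{\max}]$, the number $\rho=\rho_\tau(x,d)$ satisfies
$$\rho>0,\qquad\text{and either }\rho\ge\delta\text{ or }x+\rho d\in\mathcal W(N,\delta).$$
These sets are definable. They grow when $N$ increases or $\delta$ decreases. Write $\mathcal W_N=\mathcal W(N,1/N)$.

A sequence $(z_j)$ is *trapped* if, for each $N$, we have $z_j\notin\mathcal W_N$ for almost all $j$. Then $z_j\notin\mathcal W_{N_j}$ for some $N_j\to\infty$. Negating the definition shows that, for **any** direction $d$, there are $d_j\to d$ and admissible $\tau_j$ such that
$$\rho_j=\rho_{\tau_j}(z_j,d_j)\to0\quad\text{and}\quad(z_j+\rho_jd_j)\text{ is trapped}.$$
We call this a *move along $d$*, of length $(\rho_j)$.

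Suppose $(x_j)$ is trapped, and $(z_j)$ is obtained from it by finitely many moves of length $O(r_j)$. Put $u_j=(z_j-x_j)/r_j$ and $u=\lim u_j$. By (1.2), the *dissipated energy*
$$E=\lim\frac{V(x_j)-V(z_j)}{r_j^2}$$
is finite. Thus $h(u)=0$ and $(u,E)\in A$, so $u\in\Gamma$.

We say that $(z_j)$ is *seated* at $(u,\nu)$ at scale $r$ if, in addition, $u$ is good, the last move has length $\asymp r$, and its direction $d$ satisfies $\langle d,\nu\rangle<0$ for the unit normal $\nu$.

**Lemma 3.4.** *In this situation $(u,\nu)$ is a position. Any move from $(z_j)$ along a direction $d'$ with $\langle d',\nu\rangle>0$ has length at least $\varepsilon r_j$, for some $\varepsilon>0$.*

*Proof.* Put $a=-\langle d,\nu\rangle$, $a'=\langle d',\nu\rangle$ and $\eta=c\min(a,a')/16$. Choose $\varepsilon$ so that (W1) holds in $B_{3\varepsilon}(u)$. The following statements hold for almost all $j$.

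Let $\varphi(s)=h_j(u_j+s\nu)$. Projecting onto this normal line and using (W1), we see that $\varphi$ satisfies (2.1) locally on $[0,\varepsilon]$, with constant $c/2$. Thus $|\varphi'|\ge c/2$ wherever $\varphi'$ exists. By definability, also $|\varphi'(0+)|\ge c/2$.

The last move stopped at its first root. If its length is $\rho_j$, this gives
$$h_j(u_j-sd_j)\le h_j(u_j)+2\rho_js/\tau_{\min}\qquad(0\le s\le\rho_j/r_j).$$
With (W1), it follows that $\varphi'(0+)\le\eta/a+o(1)<c/2$. Hence $\varphi'(0+)\le-c/2$.

The function $\varphi(s)+cs/4$ initially decreases and has no local minimum in $(0,\varepsilon)$. Therefore $\varphi(s)\le\varphi(0)-cs/4$ on $[0,\varepsilon]$. In the limit $h(u+s\nu)<0$, so $(u,\nu)$ is a position. Applying (W1) once more gives
$$h_j(u_j+sd_j')-h_j(u_j)\le-ca's/8<-r_js^2/\tau_{\min}\qquad(0<s\le\varepsilon).$$
This is the claimed bound on the length. ∎

**Proposition 3.5.** *If $0\notin\partial_LV(x^*)$, then some $\mathcal W_N$ contains a neighbourhood of $x^*$.*

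*Proof.* Otherwise there is a trapped sequence $x_j\to x^*$. Fix a representative of each critical scale. By Lemma 3.1 and (G), there is a symmetric comeagre set $\mathcal D\subset S^{n-1}$ with two properties:

* no homogeneous blow-up vanishes at any $d\in\mathcal D$;
* every $d\in\mathcal D$ satisfies (G), with $u_0=0$, at every critical scale.

*Step 1: a longer move ends at a critical scale.* Suppose a move along $d\in\mathcal D$ has positive length $\rho_j$, and all earlier moves have length $o(\rho_j)$. By (1.2), the blow-up at scale $\rho$ vanishes at $d$. So $\rho$ is critical. By the second property of $\mathcal D$, the resulting sequence is seated at that scale.

Such a move can be made from $(x_j)$ itself. The homogeneous function $\lim V'(x_j;\cdot)$ satisfies (2.1), so it is negative at some $d\in\mathcal D$. A move along this $d$ has positive length.

Let $r$ be the largest critical scale at which a seated sequence exists. Then:

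> $(*)$ Every move along a direction in $\mathcal D$, from a sequence seated at scale $r$, has length $O(r_j)$.

*Step 2: dissipating energy.* Start from a sequence seated at $(u,\nu)$ at scale $r$. Choose $d\in\mathcal D$ with $\langle d,\nu\rangle>0$ that satisfies (G) for $u_0=u$. Move successively along $d,-d,d,\dots$.

By Lemma 3.4 and $(*)$, each move ends seated at one of the finitely many points of $\Gamma\cap(u+\mathbb Rd)$, different from its starting point. Each move therefore increases $E$ by at least a fixed amount. We can make $E$ arbitrarily large while staying in a fixed finite set of positions.

*Step 3: following the billiard.* For each position in this finite set, fix a chain and an exit from Lemma 3.3. Perturb them, keeping the initial position, so that all points are good and the exit belongs to $\mathcal D$. Let $E_*$ be the largest constant in (W2) at these finitely many points. Use Step 2 to obtain $E>E_*$, and then follow the appropriate chain.

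Consider the move along a link from $u'$ to $u''$. By (W2), the rays carry points tending to $u''$ at which $h_j\ge-E_*r_j$. This exceeds the current value of $h_j$, so in the limit the move ends no later than $u''$. Its limiting length is positive by Lemma 3.4, and it ends on $\Gamma$. Since $(u',u'')\subset U$, it ends seated at $u''$.

Finally, move along the exit. By Lemma 3.4 and $(*)$, this move ends at a point of $\Gamma$ on the open exit ray. That ray lies in $U$, a contradiction. ∎

### 3.4 Optimality result

**Theorem 3.6.** *Let $V$ be coercive, locally Lipschitz and subanalytic, and let $\Xi$ have full support. For every $x^0$, almost surely all accumulation points of (1.1) are M-stationary. Moreover, if $K$ is compact and contains no M-stationary point, there are $C,\gamma>0$ such that*
$$\mathbb P\big(\#\{k:x^k\in K\}>m\big)\le Ce^{-\gamma m}\qquad\text{for all }m.$$

*Proof.* We may intersect $K$ with $\{V\le V(x^0)\}$. Proposition 3.5 and compactness give $K\subset\mathcal W_N$ for some $N$. Full support gives $\beta=\inf_d\Xi(B_{1/N}(d))>0$. By the definition of $\mathcal W_N$, whenever $x^k\in K$, one of the next $N$ steps has length at least $1/N$ with conditional probability at least $\beta^N$.

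By (1.2), there are at most $J=\lceil\tau_{\max}N^2(V(x^0)-\min V)\rceil$ such steps. Treat successive visits to $K$, spaced at least $N$ steps apart, as trials. Their number is stochastically bounded by the waiting time for $J+1$ successes in Bernoulli trials with parameter $\beta^N$. The number of visits is at most $N$ times the number of trials, which proves the tail bound.

The set of points that are not M-stationary is open. Cover it by the interiors of countably many closed balls contained in it. Almost surely each ball is visited finitely often. ∎

## 4 Convergence to local minimisers

In this section $\Xi$ is uniform and $\tau_k$ is $\mathcal F_k$-measurable.

### 4.1 Generic stationary points

For a submanifold $M$, let $P$ be the local nearest-point projection onto $M$. Write
$$q=V|_M,\qquad W(z)=V(z)-q(Pz),$$
and let $\nabla q$ be the Riemannian gradient.

**Lemma 4.1.** *Let $V_0$ be locally Lipschitz and subanalytic. For almost every $v$, the function $V=V_0-\langle v,\cdot\rangle$ has finitely many M-stationary points in each bounded set. Each such point $x^*$ lies on a $C^4$ manifold $M$ on which $q$ is $C^4$ and has a nondegenerate critical point at $x^*$. Moreover, there are $\varepsilon,C>0$ such that, for $z\in\mathbb R^n$ and $y\in M$ near $x^*$, and $g\in\partial V(z)$,*
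$$W(z)\ge\varepsilon\|z-Pz\|,\tag{4.1}$$
$$\|\operatorname{proj}_{T_yM}g-\nabla q(y)\|\le C\|z-y\|,\tag{4.2}$$
$$\langle g,z-Pz\rangle\ge W(z)/2.\tag{4.3}$$

*Proof.* It suffices to work over an open ball, where $V_0$ is definable and Lipschitz. Its graph has a finite definable $C^4$ stratification satisfying Verdier's condition (w) and Whitney's condition (b) [20]. Since $V_0$ is Lipschitz, the strata project to manifolds $M$ on which $V_0$ is $C^4$.

For $z$ in an open stratum and $g=\nabla V(z)$, condition (w) gives (4.2). Condition (b) gives
$$V(z)-V(y)-\langle g,z-y\rangle=o(\|z-y\|)\qquad(z\to x^*,\ M\ni y\to x^*).$$
Both estimates pass to Clarke subgradients by limits and convex combinations. Thus (4.3) will follow from (4.1).

Consider the $n$-dimensional manifolds
$$\Lambda_M=\{(y,v):y\in M,\ v\in\nabla(V_0|_M)(y)+N_yM\}.$$
Their union contains the graph of $\partial_FV_0$. On $\Lambda_M$, let $\varepsilon(y,v)$ be the largest $\varepsilon\in[0,1]$ such that
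$$V_0(y+\nu)-V_0(y)-\langle v,\nu\rangle\ge\varepsilon\|\nu\|\quad\text{for all }\nu\in N_yM\text{ with }\|\nu\|\le\varepsilon.$$
The following definable sets of pairs $(y,v)$ have dimension less than $n$:

* the graph of $\partial_LV_0$ minus the graph of $\partial_FV_0$;
* the pairs for which $v$ lies on the boundary of $\partial_FV_0(y)$ within the fibre of $\Lambda_M$;
* the discontinuity points of $\varepsilon$ on $\Lambda_M$.

Discard their projections to the $v$-coordinate. Also discard the critical values of the projections $\Lambda_M\to\mathbb R^n$. In total, we have removed a null set.

For a remaining $v$, regularity of the projection says exactly that all critical points of $q$ are nondegenerate. They are then isolated, and so finite in number. Every M-stationary point $x^*$ is among them, and $v$ is interior to $\partial_FV_0(x^*)$ within its fibre. Hence $\varepsilon(x^*,v)>0$. By continuity, $\varepsilon(y,v+\nabla q(y))$ is bounded below for $y\in M$ near $x^*$. Since $\nabla q(y)\perp N_yM$, this gives (4.1). ∎

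### 4.2 A reflection inequality

The step length need not depend continuously on the direction. We control the mean step by comparing each direction with its mirror image.

**Lemma 4.2.** *Fix $x$, $p$, $\tau$ and $0<r\le\|p-x\|/2$, and put $G(z)=V(z)-V(x)+\|z-x\|^2/\tau$. Suppose that*
$$\langle g,p-z\rangle<0\quad\text{whenever }z\in\bar B_r(x),\ G(z)=0,\ g\in\partial G(z).\tag{4.4}$$
*Let $\Delta$ be the random step (1.1) from $x$, and let $\bar\Delta$ be $\Delta$ with its length truncated at $r$. Let $H$ be the event that $\Delta\neq0$ makes an angle of at most $\pi/4$ with $p-x$. Then*
$$\mathbb E\langle\bar\Delta,p-x\rangle\ge-2\,\mathbb E\|\bar\Delta\|^2,\qquad\mathbb E\big[\|\bar\Delta\|^2\mathbf 1_H\big]\ge2^{-n-3}\,\mathbb E\|\bar\Delta\|^2.$$

*Proof.* Start at a point of $\bar B_r(x)$ where $G<0$, and travel towards $p$. Then $G$ stays negative as long as we remain in the ball. Indeed, (4.4) would make $G$ strictly decreasing along the segment near a first zero, which is impossible.

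Put $a=\|p-x\|$ and $e=(p-x)/a$. Write directions as $d=e\cos\phi+\omega\sin\phi$, with $\omega\perp e$ a unit vector, and set $\bar\rho(\phi,\omega)=\min\{\rho_\tau(x,d),r\}$.

Let $0<\phi'\le\min\{\phi,\pi-\phi\}$. Comparing areas of triangles shows that the segment from $x+sd$ to $p$ meets the ray $(\phi',\omega)$ at distance
$$\frac{as\sin\phi}{a\sin\phi'+s\sin(\phi-\phi')}\ge\frac{s}{1+2s/a}$$
from $x$. Letting $s$ range over $(0,\bar\rho(\phi,\omega))$, we deduce that
$$\bar\rho(\phi',\omega)\ge\frac{\bar\rho(\phi,\omega)}{1+2\bar\rho(\phi,\omega)/a}.\tag{4.5}$$

Under (1.1), a descending direction $d$ is used with density $m(d)=1+\mathbf 1\{\rho_\tau(x,-d)=0\}$ relative to the uniform law. For $\phi>\pi/2$, let $d'$ be the mirror image $(\pi-\phi,\omega)$ of $d$. By (4.5), if $-d'$ is descending, so is $-d$. Hence $m(d')\ge m(d)$. Also $\bar\rho(d')\ge\bar\rho(d)-2\bar\rho(d)^2/a$. Pairing $d$ with $d'$ in the integral of $a\,m\bar\rho\cos\phi$ proves the first inequality.

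For the second, take $\phi'=\frac12\min\{\phi,\pi-\phi\}\le\pi/4$. Then $\bar\rho(\phi,\omega)\le2\bar\rho(\phi',\omega)$ and $\sin\phi\le2\sin\phi'$. The substitution is two-to-one, with $|d\phi|=2|d\phi'|$. Integrate against $\sin^{n-2}\phi\,d\phi\,d\omega$ and use $1\le m\le2$. ∎

### 4.3 Avoidance of saddle points

**Proposition 4.3.** *Let $x^*$ be as in Lemma 4.1, and suppose the Hessian of $q$ at $x^*$ has a negative eigenvalue. If $x^0\ne x^*$, then $\mathbb P(x^k\to x^*)=0$.*

*Proof.* Normalise $x^*=0$ and $V(0)=0$. Since $n\ge2$, almost surely no iterate equals $0$. We divide the iteration into stages, each with its own test function.

*Step 1: the test function.* A stage starts at an iterate $\hat x\ne0$ with $V(\hat x)\ge0$ and
$$\ell=\ell(\hat x):=(V(\hat x)+\|\hat x\|^2)^{1/2}\le\ell_0.$$
We will choose small constants $\kappa$, $\delta$ and $\ell_0$, in that order. Constants in $O(\cdot)$ are independent of all three. Other constants may depend on $\kappa$ and $\delta$, but not on $\hat x$.

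Fix an orthonormal eigenbasis of the Hessian. Among its vectors with negative eigenvalue, and their negatives, choose $e_1$ to maximise $\langle P\hat x,e_1\rangle$. Denote its eigenvalue by $-\lambda$. For a point $x$, write $y=Px$, $\xi=\langle y,e_1\rangle$ and $w=\|x-y\|$. Define
$$\Phi=\ell\xi-\kappa q(y)-\tfrac12w^2,\qquad\Theta=\Phi+(\kappa+\kappa^2)V=\ell\xi+\kappa W+\kappa^2V-\tfrac12w^2.$$
The Hessian of $\Phi$ is uniformly bounded near zero.

Let $Z=\{x:\|x\|\le(2+\sqrt{\tau_{\max}})\ell,\ V(x)\le\ell^2\}$. On $Z$, (4.1) gives $W,w=O(\ell^2)$. Also $\nabla\Phi(x)=f-(x-y)$, where $f\in T_yM$ and
$$f=\ell\operatorname{proj}_{T_yM}e_1-\kappa\nabla q(y)+O(\ell^3).$$
Consequently, on $Z$,
$$\nabla\Phi=\ell e_1+O(\kappa\ell+\ell^2),\qquad\langle\nabla q(y),f\rangle=-\lambda\ell\xi-\kappa\|\nabla q(y)\|^2+O(\ell^3).\tag{4.6}$$

At $\hat x$ we have $0\le\xi\le2\ell$. Nondegeneracy and the choice of $e_1$ give $V\ge q(y)\ge c_0\|y\|^2-O(\xi^2)$ there, with $c_0>0$. Hence $\ell^2=O(V+\xi^2)$. Since $w^2/2\le\kappa W$ for small $\ell_0$, there is $\theta>0$, depending on $\kappa$, with
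$$\Theta(\hat x)\ge\kappa^2(\xi^2+V)\ge2\theta\ell^2.$$

The stage ends at the first iterate satisfying one of the following conditions, checked in this order:

* *crossing*: $V<0$;
* *failure*: $\Theta<\theta\ell^2$;
* *advance*: $\|x\|>2\ell$.

By (1.2), every noncrossing step of the stage has length at most $\sqrt{\tau_{\max}}\,\ell$. Its whole segment therefore lies in $Z$.

*Step 2: the reflection inequality applies.* Let $x$ be an iterate at which the stage has not ended. Since $\Theta\ge0$, we have $-\ell\xi\le\kappa W+\kappa^2V$. Nondegeneracy gives $\|y\|=O(\|\nabla q(y)\|)$ and $V=W+O(\|\nabla q(y)\|^2)$. For small $\kappa$, (4.6) therefore yields
$$\tfrac12W-\langle\nabla q(y),f\rangle\ge\tfrac14W+\tfrac\kappa2\|\nabla q(y)\|^2-O(\ell^3).$$
On the other hand,
$$\theta\ell^2\le\Theta=O\big(\ell\|\nabla q(y)\|+W+\|\nabla q(y)\|^2\big).$$
So, for small $\ell_0$ and some $c_1>0$ depending on $\kappa$ but not on $\delta$,
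$$\tfrac12W(x)-\langle\nabla q(y),f\rangle\ge c_1\ell^2.\tag{4.7}$$

We verify (4.4) for $r=\delta\ell$ and $p=x+\nabla\Phi(x)=y+f$. Let $\|z-x\|\le r$, $G(z)=0$ and $g\in\partial V(z)$. For small $\ell_0$, both $\|z-y\|$ and $\|Pz-y\|$ are at most $2r$. Split
$$p-z=(Pz-z)+(y-Pz)+f.$$
We have $W(z)=W(x)+O(\delta\ell^2)$, and the component of $y-Pz$ normal to $T_yM$ is $O(r^2)$. Hence (4.3) and (4.2) give
$$\begin{aligned}\langle g,Pz-z\rangle&\le-\tfrac12W(x)+O(\delta\ell^2),\\ \langle g,y-Pz\rangle&=O(\delta\ell^2),\\ \langle g,f\rangle&=\langle\nabla q(y),f\rangle+O(\delta\ell^2).\end{aligned}$$
The quadratic term in $G$ contributes a further $O(\delta\ell^2)$. By (4.7), condition (4.4) holds when $\delta$ is small. By (4.6), we also have $r\le\|p-x\|/2$.

*Step 3: a bounded submartingale.* Set $X=\Theta/\ell^2$ along the stage, except at a crossing. There, set $X$ equal to a fixed constant exceeding all possible noncrossing values by at least one. Keep $X$ constant after the stage ends.

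Write $X^+$ for the value after a step $\Delta$, and put $b=\|\bar\Delta\|/\ell\le\delta$. Then
$$X^+-X\ge\ell^{-2}\langle\nabla\Phi(x),\bar\Delta\rangle-Cb^2.$$
For a noncrossing step of length at most $r$, this follows from Taylor's formula and (1.2). For a longer one, it holds because $b=\delta$ and $X$ is bounded. For a crossing, it holds because $X^+-X\ge1$.

On the event $H$ of Lemma 4.2, we also have $X^+-X\ge b/2$. This is clear for a crossing. Otherwise, integrate (4.6) along the step and use (1.2). The increment of $\Theta$ is
$$\ell\langle\Delta,e_1\rangle+O\big((\kappa+\ell)\ell\|\Delta\|\big)\ge\ell\|\Delta\|/2.$$

Now use $e^t-1\ge t+\frac12t_+^2$ and Lemma 4.2. For a sufficiently large constant $\mu$,
$$\mathbb E\big[e^{\mu(X^+-X)}-1\,\big|\,\mathcal F_k\big]\ge\big(2^{-n-6}\mu^2-(C+2)\mu\big)\,\mathbb E[b^2\mid\mathcal F_k]\ge0.$$
Thus $Y=e^{\mu X}$ is a uniformly bounded submartingale.

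At a failure, $Y$ has dropped from its initial value by at least a fixed amount. Since its expectation cannot decrease, there is $\beta>0$ such that, conditionally on the start of the stage,
$$\mathbb P(\text{failure})\le1-\beta.\tag{4.8}$$

At a failure, the martingale part of $Y$ has dropped by at least the same amount. A noncrossing step changes $Y$ by at most $C\|\Delta\|/\ell$. By (1.2), the squared lengths of these steps sum to at most $\tau_{\max}V(\hat x)$. Chebyshev's inequality for the martingale part gives
$$\mathbb P(\text{failure})\le C_1\big(V(\hat x)/\ell^2+\mathbb P(\text{crossing})\big).\tag{4.9}$$

*Step 4: combining the stages.* After each advance, start a new stage, provided the new value of $\ell$ is at most $\ell_0$. Each advance at least doubles $\ell$, and $V$ does not increase. So stage $i=0,1,\dots$ has $V(\hat x)/\ell^2\le4^{-i}$.

Choose $i_0$ with $C_1\sum_{i\ge i_0}4^{-i}\le1/2$. Conditionally on the start of stage $i_0$, let $F$ be the probability of a subsequent failure. Failure and crossing exclude each other, so summing (4.9) gives $F\le\frac12+C_1(1-F)$. Together with (4.8), this shows that no stage fails with probability at least
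$$\beta_0=\beta^{i_0}/(2C_1+2).$$

Let $A_m$ be the event that $x^k\to0$ and $\ell(x^k)\le\ell_0$ for all $k\ge m$. Start the stages at any time $k\ge m$. On $A_m$ there is no crossing, and there are only finitely many advances. No stage lasts forever, because $\Theta(0)=0$. Hence some stage fails. It follows that $\mathbb P(A_m\mid\mathcal F_k)\le1-\beta_0$ for all $k\ge m$; this is trivial if no stage can start at $x^k$. Lévy's zero–one law gives $\mathbb P(A_m)=0$. The union of these events is $\{x^k\to0\}$. ∎

**Theorem 4.4.** *Let $V_0$ be locally Lipschitz and subanalytic. There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$ with the following property. Suppose that $v\notin\mathcal N$, that $V=V_0-\langle v,\cdot\rangle$ is coercive, and that $x^0$ lies outside the discrete set of M-stationary points of $V$. Run (1.1) with uniform directions and $\mathcal F_k$-measurable time steps in $[\tau_{\min},\tau_{\max}]$. Then almost surely the iterates converge to a point $x^*$ such that, for some $c>0$,*
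$$V(x)\ge V(x^*)+c\|x-x^*\|^2\quad\text{for all }x\text{ near }x^*.$$

*Proof.* Take $\mathcal N$ from Lemma 4.1. By Theorem 3.6, the accumulation points almost surely lie in a fixed finite set. The iterates are bounded and their steps tend to zero, so they converge.

By Proposition 4.3 and nondegeneracy, the Hessian of $q$ at the limit is almost surely positive definite; this includes the case $\dim M=0$. Then (4.1) gives
$$V(x)-V(x^*)\ge\varepsilon\|x-Px\|+c'\|Px-x^*\|^2$$
near $x^*$, which implies the claim. ∎

## 5 Examples

### 5.1 Chebyshev–Rosenbrock functions and constraints

**Corollary 5.1.** *If $\Xi$ has full support, the iterates (1.1) for the function (1.3) converge almost surely to $(1,\dots,1)$, for every $n\ge2$ and every starting point.*

*Proof.* The function is coercive and semialgebraic, and this is its only M-stationary point [2]. Apply Theorem 3.6. ∎

Constrained problems are proposed as future work in [1]. When the distance to the feasible set can be evaluated, our results apply without a constraint qualification.

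**Corollary 5.2.** *Let $f$ be subanalytic and $L$-Lipschitz, and let $\Omega\neq\varnothing$ be closed and subanalytic. Suppose that $V=f+K\operatorname{dist}(\cdot,\Omega)$ is coercive, with $K>L$, and that $\Xi$ has full support. Almost surely, every accumulation point $x^*$ of (1.1) satisfies*
$$x^*\in\Omega,\qquad0\in\partial_Lf(x^*)+N_\Omega(x^*),$$
*where $N_\Omega$ is the limiting normal cone.*

*Proof.* Outside $\Omega$, moving towards a nearest point of $\Omega$ lowers $V$ at rate at least $K-L$. All Fréchet subgradients there have norm at least $K-L$, so no point outside $\Omega$ is M-stationary. On $\Omega$, the sum rule gives $\partial_LV\subset\partial_Lf+N_\Omega$ [15]. ∎

Clarke stationarity would not even give feasibility here, because the distance function can have Clarke stationary points outside $\Omega$.

### 5.2 Necessity of randomness and genericity

A direction sequence is *cyclically dense* if, for each $\varepsilon>0$, all sufficiently long blocks of consecutive terms are $\varepsilon$-dense in the sphere. In [1], such sequences receive the same guarantee as random ones. Theorem 3.6 does not extend to them.

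**Example 5.3.** Take (1.3) with $n=2$, and move the origin to $(0,-1)$. Up to a constant, the function is locally
$$h(x,y)=-x/4+\big|y-2|x|\big|.$$
Fix $\tau>0$ and a cyclically dense sequence. Start near the origin, with $x<0$. At a point where $h=t>0$, choose the direction as follows:

1. if $x>0$, aim at the origin;
2. if $-3t<x\le0$, aim at $(-3t,6t)$;
3. if $x\le-3t$, use the next unused term of the given sequence.

The set $\{h\le t,\ x\le0\}$ is the triangle with vertices $(-4t,8t)$ and $(0,\pm t)$. In cases 1 and 2, $h$ is convex on the segment to the target and drops by at least $t/4$ over a distance $O(t)$. For small $t$, the step therefore passes the target. So case 1 leads to case 2 or 3, and case 2 leads to case 3.

In case 3 we have $y>t$. A step that leaves the triangle must then head downwards, and it ends in $\{h\le t,\ y\le t\}$, where $x\le8t/7$. By induction, the iterates and steps are $O(t_k)$, and $t_{k+1}\ge t_k-O(t_k^2)\ge t_k/2>0$.

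Case 3 occurs at least once in every three steps, so the resulting direction sequence is cyclically dense. Suppose $\inf t_k>0$. The steps tend to zero by (1.2), so cases 1 and 2 eventually cease. Cyclic density then supplies, infinitely often, a direction pointing nearly at $(-3t_k,6t_k)$. This gives steps bounded away from zero, a contradiction. Thus the iterates converge to the spurious stationary point.

The perturbation in Theorem 4.4 cannot be omitted either.

**Example 5.4.** Let $\tau_k=1$, let the directions be uniform, and take
$$V(x,y)=x^2+y^2-\min\{1,(2x^2-|y|)_+\}.$$
The origin is not a local minimiser, since $V(x,0)=-x^2$ for small $x$.

For the function $\|z\|^2$, the iterate $z^{k+1}$ is the projection of $z^k$ onto $(d^k)^\perp$. Hence $\mathbb E\|z^k\|=(2/\pi)^k\|z^0\|$. The conditional probability that $z^{k+1}$ lies in the cusp $\{|y|\le2x^2\}$ is $O(\|z^k\|)$. Start at a small $z^0$ outside the cusp. With probability $1-O(\|z^0\|)$, these iterates never land in it.

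Since $V\le\|\cdot\|^2$, with equality outside the cusp, they are then also the iterates for $V$. They converge to the origin.

## 6 Conclusion

For coercive, locally Lipschitz, subanalytic objectives, the randomised Itoh–Abe method with local steps has only M-stationary accumulation points. With uniform directions and time steps chosen before them, it generically converges to a strict local minimiser. Both results rest on the exact dissipation law: a step of length $s$ costs energy of order $s^2$, so the iterates can travel across a level set while hardly descending.

We have not treated other choices of root, inexact roots, or objectives that are not subanalytic. The constants in Theorem 3.6 come from a compactness argument, and we claim no bound on their growth with the dimension.
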